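# On the existence of non-anticipative selectors without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a multifunction (m/f) $\alpha$ assign a set of acceptable responses to each disturbance from a set $\Omega$ of functions on a real time interval. We study when $\alpha$ has a single-valued non-anticipative selector if its values are not compact. The axiom of choice is used, and selectors need not be measurable.

A selector exists if and only if a step-by-step procedure withstands every well-ordered sequence of corrections of the forecast. The main result describes the sets $\Omega$ on which every non-empty-valued non-anticipative m/f has a non-anticipative selector. They are exactly the sets that can be forecast with finitely many corrections. For analytic (for instance, Borel) $\Omega$, this means that $\Omega$ contains no Cantor tree, and a similar criterion holds for closed values in $L^1$.

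We also construct smooth systems in $\mathbb R^7$ whose exact solvability sets are not coinductive, so that even transfinite programmed iterations do not produce them. Finally, for bounded Lipschitz systems with a bounded uniformly continuous cost and only pointwise constraints on the control, the guaranteed results of partially non-anticipative multiselectors converge for every $\Omega$. For Lipschitz costs the sharp rate is the square root of the step.

## Introduction

Consider a set $\Omega$ of disturbances and a set $Z$ of controls or trajectories, both consisting of functions of time. A m/f $\alpha$ assigns to each $\omega\in\Omega$ the set $\alpha(\omega)\subset Z$ of responses that meet the goal of control. A controller who learns $\omega$ only as time goes on needs a *non-anticipative selector*: a choice $\sigma(\omega)\in\alpha(\omega)$ whose past depends only on the past of $\omega$.

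The available constructions deliver less. Serkov [1] builds the greatest multiselector of $\alpha$ that is non-anticipative at the moments of a finite partition, and shows that it governs a step-by-step procedure with short forecasts. Chentsov's programmed iterations [2], continued transfinitely if necessary [3], give the greatest multiselector that is non-anticipative at all moments. If its values are non-empty and compact, a selector can be extracted from it [4].

Compactness is lost in two basic problems: evasion from a closed set, and guidance by ordinary rather than relaxed controls. A multiselector can then be useless. Take the scalar system
$$\dot q=u+2v,\qquad |u|\le1,\quad |v|\le1,\tag{1}$$
with $q(0)=0$ and the goal $q(1)\ne0$. Whatever has happened before a moment $t<1$, and whatever $v$ follows, some continuation of $u$ meets the goal. So $\alpha$ is itself non-anticipative. Yet the faster player catches the slower one by infinitely many corrections, as Achilles catches the tortoise, and no non-anticipative selector exists.

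This raises two questions. Which m/f have a non-anticipative selector? For which sets $\Omega$ is a non-anticipative multiselector always enough?

Theorem 1 answers the first question with no assumptions on $\alpha$. Theorem 2, the main result, answers the second for arbitrary $\Omega$ and, for analytic $\Omega$, reduces it to a single obstruction. Theorem 3 gives the corresponding obstruction for closed sets of ordinary controls. Theorem 4 shows that, already for smooth finite-dimensional systems, the criterion of Theorem 1 cannot be replaced by a greatest-fixed-point construction of the usual kind. Theorem 5 answers the convergence question posed in the conclusion of [1], for Lipschitz systems with a uniformly continuous cost and no functional constraints on the control.

The selection problem goes back to Chentsov [5]; see also Cardaliaguet and Plaskacz [6], and Lim and Ziegler [7] for compact ultrametric spaces. These works and [4] give sufficient conditions. The problem is also the subject of the recent note [8], whose full text was not available to us. We claim no priority for the bare fact that a selector may fail to exist.

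Several tools are borrowed. The use of a well-ordering for forecasting is due to Hardin and Taylor [9], and forecasting with finitely many corrections is a continuous-time form of Gold's identification in the limit [10]. Lemma 1 is Davies' decomposition argument [11]. The equivalence (a)⇔(c) in Theorem 2 resembles Hill's description of totally projective groups [12, Ch. XII]. The analytic part of that theorem is a relative of El'kin's dichotomy [13] and uses the unfolding technique of [14, Sec. 21].

Section 1 fixes notation. Section 2 treats the procedure with corrections, and Section 3 classifies the sets of disturbances. Sections 4 and 5 concern differential systems. Section 6 contains examples showing sharpness, and Section 7 lists remaining questions.

## 1. Definitions and notation

Let $T=[0,\vartheta)$. For functions $f,g$ on $T$, let $s(f,g)$ be the greatest $t\in[0,\vartheta]$ such that $f$ and $g$ coincide on $[0,t)$. For elements of $L^p$, coincidence is understood almost everywhere. Then $s(f,g)=\vartheta$ only for $f=g$, and
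$$s(f,h)\ge\min\{s(f,g),s(g,h)\},\quad\text{with equality if } s(f,g)\ne s(g,h).\tag{2}$$
For elements of $L^p$, and for continuous functions with a common initial value, closed intervals $[0,t]$ lead to the same notions.

Let $\Omega$ and $Z$ be non-empty sets of functions on $T$. A m/f $\beta$ from $\Omega$ to $Z$ is *non-anticipative at $t$* if, whenever $s(\omega,\omega')\ge t$ and $z\in\beta(\omega)$, there is $z'\in\beta(\omega')$ with $s(z,z')\ge t$. A *quasi-strategy* is a m/f with non-empty values that is non-anticipative at every $t\in[0,\vartheta]$. We say that $\alpha$ *contains* $\beta$, or that $\beta$ is a multiselector of $\alpha$, if $\beta(\omega)\subset\alpha(\omega)$ for all $\omega$.

A *non-anticipative selector* of $\alpha$ is a map $\sigma$ such that
$$\sigma(\omega)\in\alpha(\omega),\qquad s(\sigma(\omega),\sigma(\omega'))\ge s(\omega,\omega')\qquad\forall\omega,\omega'\in\Omega.\tag{3}$$

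A *bundle* is a set $\Omega(\omega|t)=\{\eta\in\Omega\mid s(\eta,\omega)\ge t\}$ with $\omega\in\Omega$. By (2), any element of the bundle can replace $\omega$ in this formula. If two bundles meet, the one with the greater $t$ is contained in the other.

A *Cantor tree* in $\Omega$ is a family of bundles $B_c=\Omega(\omega_c|t_c)$, indexed by the finite binary words $c$, such that:

- $B_{c0}$ and $B_{c1}$ are disjoint subsets of $B_c$;
- the bundles along every infinite branch have a common point.

Necessarily $t_{c0},t_{c1}>t_c$. The *height* of the tree is $\sup_c t_c$.

We call $\Omega$ *analytic* if there is a surjection $\phi:\mathbb N^{\mathbb N}\to\Omega$ under which every bundle has a closed preimage. Every non-empty Borel or analytic subset of $C([0,\vartheta];\mathbb R^m)$ or $L^p(T;\mathbb R^m)$, $1\le p<\infty$, has this property. Indeed, it is a continuous image of $\mathbb N^{\mathbb N}$, and its bundles are relatively closed.

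## 2. Feasibility of a procedure with corrections

A *scenario of length $\lambda$*, where $\lambda$ is an ordinal, is a sequence $p=(\omega_\xi)_{\xi\le\lambda}$ in $\Omega$ for which $s(\omega_\xi,\omega_\lambda)$ is strictly increasing in $\xi$. Thus $\omega_\xi$ is a forecast that is replaced when it fails, and $\omega_\lambda$ is the true disturbance. The length is always countable.

By (2), $s(\omega_\xi,\omega_\eta)=s(\omega_\xi,\omega_\lambda)$ for $\xi<\eta\le\lambda$. Hence the initial parts $p_\xi=(\omega_\eta)_{\eta\le\xi}$ are scenarios too.

A *procedure* for $\alpha$, on a class of scenarios closed under initial parts, is a map $\Phi$ such that
$$\Phi(p)\in\alpha(\omega_\lambda),\qquad s(\Phi(p),\Phi(p_\xi))\ge s(\omega_\lambda,\omega_\xi)\quad\forall\xi\le\lambda.\tag{4}$$
So each forecast receives an acceptable response that preserves what has already been done. In contrast to [1], the moments of correction are not known beforehand.

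**Theorem 1.** *Let $\alpha$ be any m/f from $\Omega$ to $Z$.*

*(i) It contains a quasi-strategy if and only if it has a procedure on the finite scenarios.*

*(ii) It has a non-anticipative selector if and only if it has a procedure on all scenarios.*

Proof. 1. Let $\alpha$ contain a quasi-strategy $\beta$. By induction on $n$, choose for $p=(\omega_0,\dots,\omega_n)$ an element $\Phi(p)\in\beta(\omega_n)$, subject for $n\ge1$ to
$$s(\Phi(p),\Phi(p_{n-1}))\ge s(\omega_n,\omega_{n-1}).$$
Then (4) follows from (2).

2\. Conversely, let $\Phi$ be a procedure on the finite scenarios. Let $\beta(\omega)$ consist of all $\Phi(p)$ with $p$ ending in $\omega$. This is a non-empty subset of $\alpha(\omega)$.

Take such a $p$, take $\omega'\in\Omega$, and put $t=s(\omega,\omega')$. Let $k$ be the least index with $s(\omega_k,\omega)\ge t$. For $i<k$ we have
$$s(\omega_i,\omega')=s(\omega_i,\omega)<t\le s(\omega_k,\omega').$$
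Put $p'=p_k$ if $\omega_k=\omega'$, and $p'=(\omega_0,\dots,\omega_k,\omega')$ otherwise. Then $p'$ is a scenario ending in $\omega'$. Both $\Phi(p)$ and $\Phi(p')$ coincide with $\Phi(p_k)$ on $[0,t)$. Hence $\beta$ is a quasi-strategy.

3\. A non-anticipative selector $\sigma$ gives the procedure $\Phi(p)=\sigma(\omega_\lambda)$.

4\. Let $\Phi$ be a procedure on all scenarios. Fix a well-ordering $\prec$ of $\Omega$. Call $\eta$ a *record* for $\omega$ if $s(\eta',\omega)<s(\eta,\omega)$ for all $\eta'\prec\eta$. Listed in the order $\prec$, the records for $\omega$ form a scenario $p(\omega)$ ending in $\omega$.

If $\eta$ is a record for $\omega$, then $s(\eta',\eta)=s(\eta',\omega)$ for all $\eta'\prec\eta$. Therefore $p(\eta)$ is an initial part of $p(\omega)$.

Put $\sigma(\omega)=\Phi(p(\omega))$. Given $\omega,\omega'$, let $t=s(\omega,\omega')$, and let $\eta$ be the least element of $\Omega(\omega|t)=\Omega(\omega'|t)$. It is a record for both $\omega$ and $\omega'$. By (4), $\sigma(\omega)$ and $\sigma(\omega')$ both coincide with $\sigma(\eta)$ on $[0,t)$. This proves (3). ∎

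No countable bound on the length of scenarios suffices in (ii); see Example 1.

## 3. Sets of disturbances on which every quasi-strategy has a selector

Let $\mathbf F(\omega)$ be the set of right-continuous step functions $z:T\to\Omega$, with finitely many steps, such that
$$s(z(t),\omega)>t\qquad\forall t\in T.$$
Here $z(t)$ is the forecast in force at time $t$. We call $\Omega$ *finitely predictable* if $\mathbf F$ has a non-anticipative selector. The number of corrections may depend on $\omega$.

For non-empty $A\subset\Omega$, put $s(A,\omega)=\sup_{a\in A}s(a,\omega)$. An element attaining this supremum is *nearest* to $\omega$ in $A$.

**Theorem 2.** *For any $\Omega$, the following conditions are equivalent.*

*(a) For every $Z$, every quasi-strategy from $\Omega$ to $Z$ has a non-anticipative selector.*

*(b) $\Omega$ is finitely predictable.*

*(c) $\Omega$ has a well-ordering in which every element but the first has a nearest element among its predecessors.*

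*They imply the following condition, and are equivalent to it if $\Omega$ is analytic.*

*(d) $\Omega$ contains no Cantor tree.*

**Theorem 3.** *Let $\Omega$ be analytic, and let $P\subset\mathbb R^m$ be a compact set with at least two points. Every quasi-strategy on $\Omega$ with closed values in $L^1(T;P)$ has a non-anticipative selector if and only if $\Omega$ contains no Cantor tree of height less than $\vartheta$.*

The proofs rest on three lemmas. An *operation* is a map $G$ that assigns an at most countable subset of $\Omega$ to each pair of elements of $\Omega$. A set $A$ is *$G$-closed* if $G(a,a')\subset A$ for all $a,a'\in A$.

Let $\mathcal K_\tau$ consist of the empty set and all sets $A$ for which the supremum $s(A,\omega)$ is attained whenever it is at most $\tau$. This family contains the finite sets and is closed under finite unions.

**Lemma 1.** *Let $G$ be an operation. Suppose a family $\mathcal K$ of subsets of $\Omega$ is closed under finite unions and contains all finite sets and all $G$-closed sets. Then $\Omega$ has a well-ordering whose initial segments all belong to $\mathcal K$.*

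Proof. We show, by induction on $\kappa=|A|$, that every $G$-closed set $A$ has such a well-ordering. If $A$ is at most countable, enumerate it. Every proper initial segment is then finite.

Otherwise write $A=\{a_\xi\mid\xi<\kappa\}$, and let $A_\xi$ be the least $G$-closed set containing $\{a_\eta\mid\eta<\xi\}$. These sets increase from $A_0=\varnothing$, have cardinality less than $\kappa$, and cover $A$. At a limit $\xi$, the set $A_\xi$ is the union of the earlier ones.

Arrange the differences $A_{\xi+1}\setminus A_\xi$ in the order of $\xi$. Order each of them by the well-ordering of $A_{\xi+1}$ given by the induction hypothesis. A proper initial segment is then the union of some $A_\xi$ and an initial segment of $A_{\xi+1}$. It therefore lies in $\mathcal K$. ∎

**Lemma 2.** *Let $\Omega$ be analytic and contain no Cantor tree of height at most $\tau$, where $0<\tau\le\vartheta$. Then there is an operation $G$ such that every $G$-closed set belongs to $\mathcal K_\tau$.*

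Proof. 1. A *node* is a pair $(B,k)$, where $B=\Omega(\omega|t)$ with $t\le\tau$, and $k$ is a finite sequence of natural numbers such that $\phi(w)\in B$ for some $w$ beginning with $k$. A node $(B',k')$ *follows* $(B,k)$ if $B'\subset B$ and $k'$ properly extends $k$. This relation is transitive.

Let $N_0$ be the set of all nodes. Let $N_{\xi+1}$ consist of the nodes of $N_\xi$ that are followed by two nodes of $N_\xi$ with disjoint bundles. At limit ordinals take intersections. The sequence stabilizes at a set $N_\infty$.

2\. Suppose $N_\infty\ne\varnothing$. Then we can choose nodes $(B_c,k_c)\in N_\infty$, for all binary words $c$, so that the nodes indexed by $c0$ and $c1$ follow the one indexed by $c$ and have disjoint bundles.

Along an infinite branch $c_0,c_1,\dots$, the sequences $k_{c_n}$ determine a point $w\in\mathbb N^{\mathbb N}$. Choose $w_n$ beginning with $k_{c_n}$ such that $\phi(w_n)\in B_{c_n}$. Then $w_n\to w$. The sets $\phi^{-1}(B_{c_n})$ are closed and decreasing, so $\phi(w)$ lies in every $B_{c_n}$. We have built a Cantor tree of height at most $\tau$, contrary to the hypothesis.

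Thus every node has a *rank*: the ordinal $\xi$ for which it lies in $N_\xi\setminus N_{\xi+1}$. By induction on $\xi$, a node followed by a node of $N_\xi$ itself belongs to $N_\xi$. Hence the rank does not increase on passing to a following node.

3\. Let $\mathcal C(B,k)$ be the family of bundles of those nodes that follow $(B,k)$ and have the same rank. No two of these bundles are disjoint, so they form a chain. We claim that there is an at most countable set $D(B,k)\subset\Omega$ such that
$$\text{every subfamily of }\mathcal C(B,k)\text{ with a common point has one in }D(B,k).\tag{5}$$

If the whole chain has a common point, that point suffices. Otherwise write each member as $\Omega(\eta|t)$. The supremum of these $t$ is not attained, since the chain has no least member. Choose members $C_j$ whose values of $t$ tend to the supremum, and put one point of each $C_j$ into $D(B,k)$.

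Every member of the chain contains some $C_j$, so $\bigcap_jC_j=\varnothing$. If a subfamily has a common point $\omega$, some $C_j$ omits $\omega$. This $C_j$ is comparable with every member of the subfamily and contains none of them. It is therefore contained in all of them, which proves (5).

4\. Let $G(a,a')$ be the union of the sets $D(B,k)$ over all nodes with $B=\Omega(a|s(a,a'))$. It is at most countable.

Let $A$ be $G$-closed, and suppose that $t^*=s(A,\omega)\le\tau$ is not attained. Choose $a_n\in A$ such that $t_n=s(a_n,\omega)$ increases strictly to $t^*$. By (2), $s(a_n,a_{n+1})=t_n$, so
$$B_n:=\Omega(\omega|t_n)=\Omega(a_n|s(a_n,a_{n+1})).$$

Write $\omega=\phi(w)$, and let $k_n$ consist of the first $n$ terms of $w$. The nodes $(B_n,k_n)$ follow one another, so their ranks are constant from some index $m$ on. The bundles $B_n$, $n>m$, then belong to $\mathcal C(B_m,k_m)$ and have the common point $\omega$. By (5), they have a common point $a\in G(a_m,a_{m+1})\subset A$. But then $s(a,\omega)\ge t^*$, a contradiction. ∎

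**Lemma 3.** *If $\Omega$ contains a Cantor tree of height $h$, then some quasi-strategy from $\Omega$ to $L^1(T;\{0,1\})$ has no non-anticipative selector. If $h<\vartheta$, it can be chosen with closed values.*

Proof. 1. For a non-empty word $c$, let $c^-$ be $c$ without its last letter, and put $I_c=[t_{c^-},t_c)$. The words $c$ with $\omega\in B_c$ form the *branch of $\omega$*, which may be empty, finite or infinite. Along a branch, the intervals $I_c$ are disjoint and lie in $[0,h)$.

For $n\ge1$, let $\beta_n(\omega)$ consist of the functions $z$ satisfying two requirements:

- $z=i$ on $I_c$ whenever $c$ has length at least $n$, $i\in\{0,1\}$ and $\omega\in B_{ci}$;
- if $h<\vartheta$, then $z(t)$ is the $n$th binary digit of $(t-h)/(\vartheta-h)$ for $t\ge h$.

Each $\beta_n(\omega)$ is non-empty and closed. Put $\beta(\omega)=\bigcup_n\beta_n(\omega)$. If $h<\vartheta$, the sets in this union are at mutual distance at least $(\vartheta-h)/2$, so the union is closed.

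2\. Let $t=s(\omega,\omega')$. If $\omega$ and $\omega'$ have the same branch, then $\beta(\omega)=\beta(\omega')$.

Otherwise some $B_c$ contains just one of them, so $t<h$. Moreover, only finitely many words on the branch of $\omega'$ satisfy $t_c\le t$. Indeed, if infinitely many did, $\omega$ would have the same infinite branch. So, for large $n$, the requirements defining $\beta_n(\omega')$ concern only $[t,\vartheta)$, and any function on $[0,t)$ extends to an element of $\beta_n(\omega')$. Thus $\beta$ is a quasi-strategy.

3\. Let $\sigma$ be a non-anticipative selector of $\beta$. The restriction of $\sigma(\omega)$ to $I_c$ is the same for all $\omega\in B_c$. Choose $i$ such that this restriction is not almost everywhere equal to $i$, and pass from $c$ to $ci$. Starting from the word $0$, we obtain an infinite branch. For a common point $\omega$ of its bundles, $\sigma(\omega)$ belongs to no $\beta_n(\omega)$. This is a contradiction. ∎

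Proof of Theorem 2. 1. (a)⇒(b). The set $\mathbf F(\omega)$ contains the constant forecast $\omega$. Let $z\in\mathbf F(\omega)$ and $t=s(\omega,\omega')$. The forecast equal to $z$ on $[0,t)$ and to the constant $\omega'$ afterwards belongs to $\mathbf F(\omega')$ by (2). So $\mathbf F$ is a quasi-strategy, and (a) applies to it.

2\. (b)⇒(c). Let $\sigma$ be a non-anticipative selector of $\mathbf F$, and let $G(a,a')$ be the finite set of values of $\sigma(a)$.

Let $A$ be non-empty and $G$-closed, and let $t^*=s(A,\omega)$. If $t^*=0$, the supremum is attained. Otherwise $\sigma(\omega)$ has a constant value $\eta$ on some non-empty interval $[t',t^*)$, and so $s(\eta,\omega)\ge t^*$. Choose $a\in A$ with $s(a,\omega)>t'$. Then $\eta=\sigma(a)(t')\in A$, and the supremum is again attained. Lemma 1 with $\mathcal K=\mathcal K_\vartheta$ gives (c).

3\. (c)⇒(a). Let $\beta$ be a quasi-strategy. We define $\sigma$ by recursion along the well-ordering, choosing its first value arbitrarily in the corresponding value of $\beta$. If $a$ is a nearest predecessor of $\omega$, choose $\sigma(\omega)\in\beta(\omega)$ with $s(\sigma(\omega),\sigma(a))\ge s(\omega,a)$.

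Any predecessor $b$ satisfies $s(\omega,b)\le s(\omega,a)$, and hence $s(a,b)\ge s(\omega,b)$. By the induction hypothesis,
$$s(\sigma(\omega),\sigma(b))\ge\min\{s(\omega,a),s(a,b)\}\ge s(\omega,b).\tag{6}$$
So (3) is preserved.

4\. Lemma 3 gives (a)⇒(d). For analytic $\Omega$, Lemmas 2 and 1 with $\tau=\vartheta$ give (d)⇒(c). ∎

Proof of Theorem 3. Necessity follows from Lemma 3, with $0$ and $1$ replaced by two points of $P$.

For sufficiency, apply Lemma 2 to a sequence $\tau_j<\vartheta$ tending to $\vartheta$, and take the union of the resulting operations. Lemma 1 gives a well-ordering whose initial segments belong to $\bigcap_j\mathcal K_{\tau_j}$.

Repeat step 3 of the preceding proof. If $\omega$ is not the first element and has no nearest predecessor, it has predecessors $a_n$ with $t_n=s(a_n,\omega)\uparrow\vartheta$. Choose $z_n\in\beta(\omega)$ with $s(z_n,\sigma(a_n))\ge t_n$. By (2), $s(z_m,z_n)\ge t_n$ for $m>n$. So $z_n$ converges in $L^1$ to an element of the closed set $\beta(\omega)$. Take this element as $\sigma(\omega)$.

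It satisfies $s(\sigma(\omega),\sigma(a_n))\ge t_n$ for all $n$. For any predecessor $b$, estimate (6) holds with $a=a_n$ once $t_n\ge s(\omega,b)$. ∎

**Remark.** Countable sets satisfy (c). The set of right-continuous piecewise polynomial functions with finitely many pieces satisfies (b): one forecasts that the current piece will continue.

Condition (b) also passes to every non-empty $\Omega'\subset\Omega$. For $\eta\in\Omega$, fix $a_n(\eta)\in\Omega'$ such that the numbers $s(a_n(\eta),\eta)$ are cofinal in $\{s(\omega,\eta)\mid\omega\in\Omega'\}$. Replace a forecast $\eta$ at time $t$ by the first $a_n(\eta)$ with $s(a_n(\eta),\eta)>t$. For a disturbance from $\Omega'$, each step splits into finitely many.

For all these sets, transfinite programmed iterations thus decide the existence of a selector for every $\alpha$. On the other hand, the set of all measurable disturbances with values in a set of at least two points contains Cantor trees of arbitrarily small height. To obtain one, prescribe one of two values on each of a sequence of consecutive intervals.

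## 4. Solvability sets of smooth systems

Consider the system
$$\dot x=f(t,x,u,v),\qquad x(0)=x_0\in\mathbb R^n,\qquad u\in P,\quad v\in Q.\tag{7}$$
Here $P$ and $Q$ are compact subsets of Euclidean spaces, and $f$ is continuous, bounded and Lipschitz in $x$. Put $\mathbf U=L^1(T;P)$ and $\mathbf V=L^1(T;Q)$.

For a target $N\subset\mathbb R^n$ and $v\in\mathbf V$, let $\alpha_{x_0}(v)$ be the set of $u\in\mathbf U$ for which $x(\vartheta)\in N$. The *solvability set* $W$ consists of all $x_0$ for which $\alpha_{x_0}$ has a non-anticipative selector. It is known that the outcome on the zero level set of a value function requires care [15]. We show how complicated $W$ can be.

Let $\mathbf C\subset[0,1/2]$ be the Cantor set of numbers whose ternary digits are all $0$ or $1$. Given $a_0\in\mathbf C$, two players alternately choose $a_1,a_2,\ldots\in\mathbf C$. For a set $R$ of sequences, let $A(R)$ be the set of $a_0$ for which the first player has a strategy ensuring $(a_0,a_1,\dots)\in R$.

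**Theorem 4.** *Let $n=7$, $\vartheta=3$ and $Q=[-1,1]^2$. Consider either of the problems*

*(A) $P=[-1,1]^2$, $N=\{x_7\ne0\}$ (evasion from a hyperplane);*

*(B) $P=\{-1,1\}^2$, $N=\{x_7=0\}$ (guidance by ordinary controls).*

*For every Borel set $R$ there is a $C^\infty$ system (7), affine in $(u,v)$, such that*
$$\{a\in\mathbf C\mid(a,0,\dots,0)\in W\}=A(R).$$

We first make the Achilles argument precise.

**Lemma 4.** *Consider (1) on $[a,b]$ with $q(a)=0$. Let $\rho$ be continuous on $[a,b]$ and positive on $[a,b)$. Against every non-anticipative map $v\mapsto u$, some $v$ gives $|q|\le\rho$ on $[a,b]$ and $q(b)=0$.*

Proof. Put
$$h(t)=\min_{t'\in[a,b]}\Big(\tfrac14\min\{\rho(t'),b-t'\}+\tfrac12|t-t'|\Big).$$
This function is $\frac12$-Lipschitz and positive on $[a,b)$, and $4h(t)\le\min\{\rho(t),b-t\}$. Let $\theta_0=a$, $d_i=h(\theta_i)$ and $\theta_{i+1}=\theta_i+d_i$. Then $\theta_i\uparrow b$, and $h\ge d_i/2$ on $[\theta_i,\theta_{i+1}]$.

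Suppose $v$ is defined before $\theta_i$ and $|q(\theta_i)|\le2d_i$. The value $q(\theta_i)$ does not depend on the continuation of $v$. Put $v=-q(\theta_i)/(2d_i)$ on $[\theta_i,\theta_{i+1})$. For $0\le\lambda\le1$,
$$|q(\theta_i+\lambda d_i)|\le2(1-\lambda)d_i+\lambda d_i.$$
Hence $|q|\le4h$ on this step, and $|q(\theta_{i+1})|\le d_i\le2d_{i+1}$. Induction and continuity finish the proof. ∎

Proof of Theorem 4. We use the standard fact that every open subset of a Euclidean space is the positivity set of a non-negative $C^\infty$ function that is bounded together with each of its derivatives. Write $x=(y,r_0,r_1,r_2,w,q,e)$ and $r=(r_0,r_1,r_2)$. Initially $y=a_0$, and the other coordinates vanish.

1\. *Playing the moves.* For $k\ge0$, let $I_k$ and $J_k$ be the open left and right halves of $[1-2^{-k},1-2^{-k-1}]$. Put
$$\dot y=\varphi(t)u_1+\psi(t)v_1.$$
Here $\varphi\ge0$ is positive exactly on the $I_k$ with $k$ odd, and $\psi\ge0$ exactly on those with $k\ge2$ even. Let $\varepsilon_0=1$, and $\varepsilon_k=\int_{I_k}(\varphi+\psi)\,dt$ for $k\ge1$.

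On $J_k$ the coordinate $y$ is constant. Call move $k$ *legal* if $y/\varepsilon_k\in\mathbf C+\mathbb Z$ there, and in that case let $a_k$ be the fractional part of $y/\varepsilon_k$. The player acting on $I_k$ can shift $y$ by any amount in $[-\varepsilon_k,\varepsilon_k]$, even using only the values $\pm1$. So he can make any legal move.

2\. *Recording the moves.* Let $\chi_j$ be a smooth $1$-periodic function equal on $\mathbf C$ to the $j$th ternary digit. Let $b_k$ be smooth, supported in $J_k$, with integral $1$. Put
$$\dot r_0=\sum_{k\ge0,\ j\ge1}3^{-m(k,j)}b_k(t)\chi_j(y/\varepsilon_k).$$
The positive integers $m(k,j)$ are chosen distinct and so large that the series and each of its termwise derivatives converge uniformly. If all moves are legal, then $r_0(1)=\pi(a_0,a_1,\dots)$, where $\pi$ places the $j$th digit of $a_k$ in ternary position $m(k,j)$. The map $\pi$ is a homeomorphism onto a compact set, so $\pi(R)$ is Borel.

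Put $\dot r_1=\ell_1(t,y)$, where $\ell_1\ge0$ is positive exactly when $t\in J_k$ and $y/\varepsilon_k\notin\mathbf C+\mathbb Z$ for some odd $k$. Define $\dot r_2=\ell_2(t,y)$ in the same way for even $k$. The vector $r$ is constant after time $1$. Consider the Borel set
$$E=\{r\mid r_1=0,\ \text{and } r_2>0\text{ or }r_0\in\pi(R)\}.$$

If $a_0\in A(R)$, the controller can ensure $r(1)\in E$ non-anticipatively. He follows a winning strategy, reading illegal moves of the opponent as $0$.

Conversely, suppose a non-anticipative map $\sigma$ gives $r(1)\in E$ for all $v$ with $v_2=0$. Realize the second player's moves by constant values of $v_1$ on his intervals $I_k$, and put $v=0$ elsewhere. For odd $k$, the earlier moves determine $v$ up to the end of $J_k$. Hence $\sigma$ determines move $k$, which is legal because $r_1(1)=0$. This defines a strategy of the first player. In each of its plays $r_2(1)=0$, so $r_0(1)\in\pi(R)$. Thus $a_0\in A(R)$.

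3\. *Testing membership in $E$.* Put $D=\mathbb R^3\setminus E$ in case (A), and $D=E$ in case (B). Being Borel, $D$ is the projection of a $G_\delta$ set $H\subset\mathbb R^3\times[0,1]$ [14, Sec. 14]. Write $H=\bigcap_{m\ge1}H_m$, with $H_m\subset\mathbb R^4$ open and decreasing.

Let $\rho(t,r,w)\ge0$ be smooth and positive exactly on $\bigcup_m(-\infty,3-2^{-m})\times H_m$. If $(r,w)\in H$, then $\rho(t,r,w)>0$ for all $t<3$. Otherwise $\rho(\cdot,r,w)$ vanishes on $[t^*,3]$ for some $t^*=t^*(r,w)\in(2,3)$.

Let $\zeta\ge0$ be smooth, supported in $(1,2)$, with integral $1$. Put
$$\dot w=\zeta(t)v_1,\quad\dot q=u_2+2v_2\quad\text{in case (A)};\qquad \dot w=\zeta(t)u_1,\quad\dot q=u_2\quad\text{in case (B)}.$$
Finally, put $\dot e=\ell_3(t,r,w,q)$, where $\ell_3\ge0$ is positive exactly when $t>2$ and $|q|>\rho(t,r,w)$. Then
$$e(3)=0\iff |q(t)|\le\rho(t,r(1),w(2))\quad\forall t\in[2,3].\tag{8}$$

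4\. *Case (B).* If $r(1)\in E$, the controller steers $w$ so that $(r(1),w(2))\in H$. He takes $u_2=1$ on $[0,1)$ and $u_2=-1$ on $[1,2)$, so that $q(2)=0$. He then keeps $|q|\le\rho$ by a sawtooth whose teeth accumulate only at $3$.

If $r(1)\notin E$, then (8) would require $q=0$ on an interval. This is impossible, since $|\dot q|=1$. Together with step 2, this proves the theorem in case (B).

5\. *Case (A).* Let $a_0\in A(R)$. The controller ensures $r(1)\in E$. Then $(r(1),w(2))\notin H$, and $t^*$ is known at time $2$. He takes $u_2=0$ before $t^*$. After $t^*$, he takes $u_2=1$ if $v_2=0$ almost everywhere on some right neighbourhood of $t^*$, and $u_2=0$ otherwise. This device, taken from [16], is non-anticipative. In both cases $q$ is non-constant on $[t^*,3]$, so $e(3)\ne0$.

Now let $a_0\notin A(R)$, and let $\sigma$ be non-anticipative. By step 2, some $v$ with $v_2=0$ gives $r(1)\notin E$ and $|q(1)|\le1$. Keep this $v$ on $[0,1)$. Afterwards take $v_1$ equal to a constant $\bar w$ with $(r(1),\bar w)\in H$. Take $v_2=-\operatorname{sgn}q(1)$ until the first zero $a\ge1$ of $q$; note that $a\le2$. On $[a,3]$, choose $v_2$ by Lemma 4. By (8), $e(3)=0$, so $\sigma$ fails. ∎

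To apply this theorem, we specify what an iterative construction is. A formula $\Psi(x,S)$ is *positive* if it is built from Borel relations and conditions of membership in $S$ by "and", "or" and quantifiers over Polish spaces. Transfinite iteration of $S\mapsto\{x\mid\Psi(x,S)\}$, started from the whole space, reaches the greatest fixed point $S^\infty$. A set defined from $S^\infty$ by a positive formula is *coinductive*.

For example, for a Borel target, the programmed iterations of [2, 3] correspond to the formula
$$u\in\alpha_{x_0}(v)\ \text{ and }\ \forall v'\,\exists u'\,\big(s(u,u')\ge s(v,v')\text{ and }(x_0,v',u')\in S\big).$$
So the set of $x_0$ for which $\alpha_{x_0}$ contains a quasi-strategy is coinductive.

**Corollary.** *In each of the problems (A) and (B), every projective subset of $\mathbf C$ occurs as the trace of $W$ in Theorem 4. There is also a smooth system for which $W$ is not coinductive. For that system, some $\alpha_{x_0}$ contains a quasi-strategy but has no non-anticipative selector.*

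Proof. A projective set is defined by finitely many alternating quantifiers applied to a Borel relation. It is therefore $A(R)$ with $R$ Borel.

We use two results of Moschovakis [17, Ch. 5]. First, some set $A\subset\mathbf C$ has a coinductive complement but is not coinductive. Second, every set with a coinductive complement equals $A(R')$, where $R'$ is a condition of the form $\exists m\ (a_0,\dots,a_m)\in R_m$ with all $R_m$ projective.

Modify this game as follows. At any of his turns, the first player may stop it and name an $m$ for which $a_m$ has been played. The players then choose the quantified variables in a definition of $R_m$, and its Borel relation decides the outcome. If the first player never stops, he loses. He wins from the same points $a_0$ as before, and after coding the moves in $\mathbf C$ the winning condition is Borel.

Theorem 4 now gives a set $W$ with trace $A$. Since $A$ is not coinductive, neither is $W$. The last assertion follows from the example preceding the corollary. ∎

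## 5. Convergence of guaranteed results

For uniformly continuous costs, the gap between multiselectors and selectors does not affect the value. Consider (7) with $|f|\le M$ and Lipschitz constant $L$ in $x$. Let $\Omega\subset\mathbf V$ be any non-empty set, and let $Z=\mathbf U$.

Let the cost $J(x(\cdot),v)$ be bounded and satisfy
$$|J(x,v)-J(y,v)|\le\mu(\|x-y\|_\infty),$$
where $\mu$ is non-decreasing and $\mu(0+)=0$. Put $\alpha^c(v)=\{u\in\mathbf U\mid J(x(\cdot;u,v),v)\le c\}$.

For a partition $\Delta=\{0=\tau_0<\dots<\tau_m=\vartheta\}$ with largest step $\delta$, let $\gamma_\Delta$ be the infimum of those $c$ for which $\alpha^c$ has a non-empty-valued multiselector that is non-anticipative at the moments of $\Delta$. Define $\gamma_{\rm q}$ and $\gamma_{\rm s}$ in the same way, using quasi-strategies and non-anticipative selectors.

**Theorem 5.** *Under these assumptions,*
$$\gamma_\Delta\le\gamma_{\rm q}=\gamma_{\rm s}\le\gamma_\Delta+\mu(K\sqrt\delta),\qquad K^2=8M^2\vartheta(1+L\vartheta)e^{2L\vartheta}.$$

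Proof. Clearly $\gamma_\Delta\le\gamma_{\rm q}\le\gamma_{\rm s}$. Let $\beta$ be a multiselector of $\alpha^c$ as in the definition of $\gamma_\Delta$.

1\. The set of restrictions of $\beta(v)$ to $[0,\tau_i)$ depends only on the bundle $\Omega(v|\tau_i)$. By induction on $i$, choose one such restriction for each bundle, extending the previous choice. This gives $\tilde u(v)\in\beta(v)$. Let $y$ be the corresponding motion. Then $y(\tau_i)$ depends only on $v$ before $\tau_i$.

2\. We use the extremal shift of Krasovskii and Subbotin [18], with a guide $y$ driven by the true disturbance. Let $x$ be the motion being constructed, and put $l=x-y$. On $[\tau_i,\tau_{i+1})$, let $u(t)$ be the lexicographically least minimizer over $P$ of
$$\langle l(\tau_i),f(t,x(\tau_i),\cdot,v(t))\rangle.$$
This control is measurable and depends non-anticipatively on $v$.

Put $d(t)=f(t,x(\tau_i),u(t),v(t))-f(t,x(\tau_i),\tilde u(t),v(t))$. Then
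$$\langle l(\tau_i),d\rangle\le0,\qquad |d|\le2M,\qquad |\dot l-d|\le L|l|+2LM\delta.$$
Also $|l-l(\tau_i)|\le2M\delta$ and $|l|\le2M\vartheta$. Hence, almost everywhere,
$$\tfrac12\tfrac{d}{dt}|l|^2\le L|l|^2+4M^2(1+L\vartheta)\delta.$$
Gronwall's inequality gives $\|l\|_\infty\le K\sqrt\delta$. So $\gamma_{\rm s}\le c+\mu(K\sqrt\delta)$. Taking the infimum over $c$ gives the estimate, and letting $\delta\to0$ gives $\gamma_{\rm q}=\gamma_{\rm s}$. ∎

## 6. Examples

### Example 1

We show that scenarios of all countable lengths are needed in Theorem 1. Consider (1) on $[0,1]$ with $q(0)=0$. For a non-empty closed set $S\subset(0,1]$ that is well-ordered by $<$, let $\alpha_S(v)$ consist of the controls for which $q(t)\ne0$ at some $t\in S$.

This m/f has no non-anticipative selector. Indeed, apply Lemma 4 successively between consecutive points of $S\cup\{0\}$, and use continuity at the limit points. This produces a disturbance with $q=0$ on $S$. For $S=\{1\}$ we get the example of the Introduction.

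Fix a countable ordinal $\Lambda$, and take $S$ of order type greater than $\Lambda+1$. We construct a procedure on the scenarios of length at most $\Lambda$.

For a scenario $p$ of length $\lambda$, put $\theta_0=0$ and $\theta_\xi=\sup_{\eta<\xi}s(\omega_\eta,\omega_\lambda)$ for $0<\xi\le\lambda$. On $[0,\theta_\lambda)$, the control $\Phi(p)$ is determined by the earlier responses through (4). Continue it by a constant for which, under $\omega_\lambda$, we have $q(t)\ne0$ at every $t\in S$ with $t>\theta_\lambda$. Only countably many constants are excluded.

The set $\{\theta_\xi\mid\xi\le\lambda\}$ is closed and has order type at most $\Lambda+1$, so it misses some $t\in S$. Let $\xi$ be the greatest index with $\theta_\xi<t$. Before $t$, the pair $(\Phi(p),\omega_\lambda)$ coincides with $(\Phi(p_\xi),\omega_\xi)$. Hence $q(t)\ne0$, and $\Phi(p)\in\alpha_S(\omega_\lambda)$.

### Example 2

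Analyticity cannot be dropped from the last assertion of Theorem 2. We use Stone's space [19]. For each countable limit ordinal $\lambda$, fix a strictly increasing sequence $\lambda_n\to\lambda$. Put $\omega_\lambda=\lambda_n$ on $[t_n,t_{n+1})$, where $t_n=1-2^{-n}$. Let $\Omega$ consist of these functions.

Suppose $\Omega$ contains a Cantor tree. Its countably many functions $\omega_c$ take values below one countable ordinal $\gamma$. Along each branch the bundles decrease strictly, so they fix more and more values. The common point of the branch is therefore some $\omega_\lambda$ with $\lambda\le\gamma$. This is impossible for uncountably many branches. So (d) holds.

Suppose (b) holds. The last forecast for $\omega_\lambda$ must be $\omega_\lambda$ itself. Choose $n=n(\lambda)$ such that this forecast is in force at $t_n$. By (3), the finite sequence $(\lambda_0,\dots,\lambda_n)$ determines $\lambda$. By Fodor's lemma, $\lambda_{n(\lambda)}$ is constant on an uncountable set. But only countably many finite increasing sequences end in a given countable ordinal. So (b) fails.

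### Example 3

The square root in Theorem 5 is sharp. We adapt the game of Kohn and Serfaty [20]:
$$\dot x=uv,\quad x(0)=0\in\mathbb R^2,\quad u\in[-1,1],\quad |v|=1,\quad J=-|x(1)|,\quad\Omega=\mathbf V.$$

Against a non-anticipative selector, take $v$ constant on steps of length $1/m$ and orthogonal to the state at the start of each step. Then $|x(1)|^2\le1/m$. Hence $\gamma_{\rm s}=0$.

Let $\Delta$ be uniform with step $\delta$. On each step, the controller chooses a coordinate $j$ with $\int|v_j|\,dt\ge\delta/2$ and takes $u=\pm\operatorname{sgn}v_j$. He chooses the sign so that the increment of $x$ has a non-negative inner product with the current state. Then $|x|^2$ grows by at least $\delta^2/4$ per step, so $\gamma_\Delta\le-\sqrt\delta/2$.

## 7. Conclusion

A non-anticipative multiselector protects the controller against finitely many corrections of the forecast. This is enough for every problem exactly when $\Omega$ is finitely predictable. For analytic $\Omega$, the only obstruction is a Cantor tree.

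Two questions remain open here. The selectors in Theorems 1–3 come from well-orderings, and we do not know which Borel sets $\Omega$ admit a measurable version of Theorem 2. Also, Theorem 5 uses the freedom to choose any measurable control, and we have not described the functional constraints on the control under which its conclusion survives.

## References

1. D. Serkov, On a construction of a partially non-anticipative multiselector and its applications to dynamic optimization problems, arXiv:2305.00306 (2023).
2. A. G. Chentsov, Nonanticipating multimappings and their construction by the method of program iterations I, II, *Differential Equations* 37 (2001), 498–509, 713–723.
3. D. A. Serkov, Unlocking of predicate: application to non-anticipating selections, arXiv:1703.10918 (2017).
4. D. A. Serkov, A. G. Chentsov, On the construction of a nonanticipating selection of a multivalued mapping, *Proc. Steklov Inst. Math.* 309, Suppl. 1 (2020), 125–138.
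5. A. G. Chentsov, Selections of multivalued strategies in differential games, VINITI manuscript 3101-78 (1978).
6. P. Cardaliaguet, S. Plaskacz, Invariant solutions of differential games and Hamilton–Jacobi–Isaacs equations for time-measurable Hamiltonians, *SIAM J. Control Optim.* 38 (2000), 1501–1520.
7. D. Lim, M. Ziegler, Quantitative coding and complexity theory of continuous data, arXiv:2002.04005 (2020).
8. M. I. Gomoyunov, D. A. Serkov, On the existence of a non-anticipative selection for a non-anticipative multivalued map, *Russian Math. Surveys* 80:4 (2025), 720–722.
9. C. S. Hardin, A. D. Taylor, A peculiar connection between the axiom of choice and predicting the future, *Amer. Math. Monthly* 115 (2008), 91–96.
10. E. M. Gold, Language identification in the limit, *Information and Control* 10 (1967), 447–474.
11. R. O. Davies, Covering the plane with denumerably many curves, *J. London Math. Soc.* 38 (1963), 433–438.
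12. L. Fuchs, *Infinite Abelian Groups*, Vol. II, Academic Press, 1973.
13. A. G. El'kin, A-sets in complete metric spaces, *Soviet Math. Dokl.* 8 (1967), 874–877.
14. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
15. D. Hirsch, W. McEneaney, J. Fisac, C. Tomlin, S. Herbert, An update to the level set theorems in Hamilton–Jacobi reachability analysis, arXiv:2607.17435 (2026).
16. B. Bollobás, I. Leader, M. Walters, Lion and man – can both win?, *Israel J. Math.* 189 (2012), 267–286.
17. Y. N. Moschovakis, *Elementary Induction on Abstract Structures*, North-Holland, 1974.
18. N. N. Krasovskii, A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.
19. A. H. Stone, On σ-discreteness and Borel isomorphism, *Amer. J. Math.* 85 (1963), 655–666.
20. R. V. Kohn, S. Serfaty, A deterministic-control-based approach to motion by curvature, *Comm. Pure Appl. Math.* 59 (2006), 344–407.
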